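# Conjugate Projective Limits Without Projective Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orbanz showed that a projective limit of conjugate Bayesian models is conjugate if the posterior updates commute with the projections. This hypothesis fails already for Gaussian regression with a correlated prior. We remove it. If the marginal priors belong to exponential families with real-analytic statistics, and the sampling models are continuous, then the limit model is always conjugate once each marginal family is replaced by its weak closure. The main point is that this completion adds no dimensions. The closure of an analytic exponential family of order $d$ has dimension at most $d$, and $2d+1$ expectations parametrize it homeomorphically. We also give a necessary and sufficient condition for conjugacy without completion. Analyticity cannot be weakened to smoothness: for a smooth conjugate family of order two, the posteriors of the limit model can fill an infinite-dimensional set.

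## 1. Introduction

A nonparametric Bayesian model is often specified through its finite-dimensional marginals. If these are conjugate, one would like to conclude that the model itself is conjugate. The main theorem of Orbanz [20, Theorem 3(1)] draws this conclusion under a further hypothesis: the maps which update the marginal hyperparameters must commute with the projections.

That hypothesis says that, once some coordinates of the data are observed, the remaining ones carry no further information about the corresponding coordinates of the parameter. It holds for the Dirichlet process. It fails for models which share information between coordinates, such as regression with a correlated prior or with an unknown noise level.

The hypothesis cannot simply be deleted. A single observation has infinitely many coordinates and may determine part of the parameter exactly, so the posterior can be singular with respect to every prior in the family. The family must then be enlarged. But every model is conjugate for the family of all priors, so the question is how large the enlargement has to be. We show that, for the families in common use, the dimension of the marginal hyperparameter spaces need not increase.

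### 1.1. Summary of Results

Consider a projective family of conjugate models, continuous in total variation. Suppose the priors at index $I$ belong to an exponential family with $d_I$ real-analytic statistics. Gaussian, gamma, Dirichlet, Wishart and normal-Wishart priors are of this type, as are the canonical priors of Diaconis and Ylvisaker [7]. Nothing is assumed about how the updates at different indices are related. Our main result, Theorem 2, has three parts.

1. The weak closures of the marginal families are again conjugate and projective, and their projective limit is conjugate. Its updates are almost sure limits of finite-dimensional updates.
2. The closure at index $I$ has dimension at most $d_I$, and is parametrized homeomorphically by $2d_I+1$ expectations.
3. For full families, the limit is conjugate without completion if and only if the projected natural parameters after one observation are bounded in probability.

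The substantial step is (2). It rests on a theorem about exponential families (Theorem 1), which we prove using o-minimal geometry. We complement these results in two ways.

4. For canonical priors, the only singular posterior marginals are point masses. If the projections preserve the concentration parameter, no completion is needed (Corollary 1).
5. With $C^\infty$ statistics in place of analytic ones, there may be no finite-dimensional completion at all (Theorem 3).

### 1.2. Related Work

The framework and the question come from Orbanz [19, 20]. Lê [16, Theorem 3.4] constructs posteriors of random measures from finite partitions, again assuming that the updates commute with the projections. Broderick, Wilson and Jordan [3] obtain conjugacy for completely random measures from their independence structure. The Gaussian posterior on a Hilbert space is classical [17]. So is the approximation of a posterior by martingale convergence, which is all that Proposition 1 uses.

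Closures of discrete exponential families were studied by Barndorff-Nielsen [2] and Brown [4]. Csiszár and Matúš [6] determined the variation closure in general. For weak limits they proved a dichotomy, which we adapt as Lemma 2, and they noted that the weak closure appears much harder to describe. Limits along a fixed ray of parameters are the subject of Laplace's method [14]. Theorem 1 controls the limits along all sequences of parameters, and we know of no earlier bound of this kind.

Its proof uses the volume theorem of Comte, Lion and Rolin [5], the o-minimal bound on shatter functions [1, 15], and Haussler's packing lemma [12]. The passage from a dimension bound to $2d+1$ coordinates is the generic projection argument of Mañé [18].

### 1.3. Outline

Sec. 2 defines the models, and Sec. 3 treats limits of updates for arbitrary conjugate families. Sec. 4 bounds the dimension of the closure. The main theorem is in Sec. 5, and examples, including the smooth counterexample, are in Sec. 6. Appendix A states the external results used, and Appendix B proves the central estimate.

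### 1.4. Notation and Assumptions

Sample and parameter spaces are Polish. The set $M(\mathcal T)$ of probability measures on $\mathcal T$ carries the weak topology, and $\overline{\mathcal F}$ is the closure of $\mathcal F$ in it. We write $g\pi$ for an image measure and $\pi(\Phi)$ for $\int\Phi\,d\pi$. For a vector $\Phi$ of functions, put
$$\Phi[\mathcal F]:=\{\pi(\Phi):\pi\in\mathcal F\}.$$
Covering dimension is denoted $\dim$, and Hausdorff dimension $\dim_H$.

A subset of Euclidean space is *$q$-small* if, for some $C$ and all $\varepsilon\in(0,1]$, it can be covered by at most $C\varepsilon^{-q}$ balls of radius $\varepsilon$. Lipschitz maps preserve this property, and exponents add under products. A countable union of $q$-small sets has Hausdorff dimension at most $q$.

## 2. Projective Systems of Bayesian Models

We use the setting of [20], identifying each hyperparameter with the prior it describes.

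**Definition 1 (Conjugate model).** A *Bayesian model* $(P,\mathcal F)$ consists of a probability kernel $P$ from $\mathcal T$ to $\mathcal X$ and a Borel set $\mathcal F\subset M(\mathcal T)$. Under the prior $\pi$, the parameter $\Theta$ has law $\pi$, and given $\Theta$ the sample $X^n$ has law $P(\Theta)^{\otimes n}$.

A *posterior index* is a sequence of Borel maps $T^{(n)}:\mathcal X^n\times\mathcal F\to M(\mathcal T)$ such that, under each $\pi\in\mathcal F$, the measure $T^{(n)}(X^n,\pi)$ is a conditional law of $\Theta$ given $X^n$. The model is *conjugate* if it has a posterior index with values in $\mathcal F$.

It suffices that the values lie in $\mathcal F$ almost surely under each $\pi$, since all other values can be replaced by $\pi$.

Let $D$ be a countable directed set. Let $(\mathcal X_I,f_{JI})$ and $(\mathcal T_I,g_{JI})$ be projective systems with continuous projections. Their limits are $\mathcal X_D$ and $\mathcal T_D$, with canonical maps $f_I$ and $g_I$. Projections act on samples componentwise.

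**Definition 2 (Projective family).** Models $(P_I,\mathcal F_I)_{I\in D}$ form a *projective family* if, for all $I\preceq J$ and $\theta\in\mathcal T_J$,
$$f_{JI}P_J(\theta)=P_I(g_{JI}\theta)\qquad\text{and}\qquad g_{JI}\mathcal F_J\subset\mathcal F_I.$$
The *limit model* is $(P_D,\mathcal F_D)$, where $P_D(\theta)$ has marginals $P_I(g_I\theta)$ and
$$\mathcal F_D:=\{\pi\in M(\mathcal T_D):g_I\pi\in\mathcal F_I\text{ for all }I\}.$$

The measure $P_D(\theta)$ exists by the Kolmogorov–Bochner extension theorem. It is measurable in $\theta$ because its values on cylinder sets are. Under $\pi\in\mathcal F_D$, the variables $\Theta_I=g_I\Theta_D$ and $X_I^n=f_IX_D^n$ follow the model at index $I$ with prior $g_I\pi$.

The additional hypothesis in [20, Theorem 3(1)] reads
$$g_{JI}T_J^{(n)}(x^n,\pi)=T_I^{(n)}(f_{JI}x^n,g_{JI}\pi).\tag{2.1}$$

**Example 1 (Correlated Gaussian prior).** Let $X_i=\Theta_i+\xi_i$ with independent standard normal noise. Let $(\Theta_1,\Theta_2)$ be centered Gaussian, with unit variances and correlation $r$. Then
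$$\mathbb E[\Theta_1\mid X_1]=\frac{X_1}{2},\qquad \mathbb E[\Theta_1\mid X_1,X_2]=\frac{(2-r^2)X_1+rX_2}{4-r^2}.$$
Thus (2.1) fails unless $r=0$. In particular, its use in [20, Example 3] requires a prior covariance that is diagonal in the chosen basis.

## 3. Limits of Posterior Updates

The results of this section hold for arbitrary conjugate families. They identify the weak closure as a completion that works, but say nothing about its size.

Fix a cofinal sequence $J_1\preceq J_2\preceq\cdots$ in $D$. For a projective family of conjugate models and $J_j\succeq I$, define
$$\pi^{(n)}_{I,j}:=g_{J_jI}\,T^{(n)}_{J_j}(f_{J_j}x^n,g_{J_j}\pi)\in\mathcal F_I.\tag{3.1}$$
This function of $(x^n,\pi)\in\mathcal X_D^n\times\mathcal F_D$ updates at index $J_j$ and then projects to $I$.

**Proposition 1 (Limit of updates).** *The limit of a projective family of conjugate models has a posterior index such that, almost surely under each $\pi\in\mathcal F_D$,*
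$$g_IT_D^{(n)}(X_D^n,\pi)=\lim_{j\to\infty}\pi^{(n)}_{I,j}\qquad\text{for all }I\in D.\tag{3.2}$$
*In particular, the limit model is conjugate if every $\mathcal F_I$ is closed.*

Under (2.1), the sequence (3.1) is constant, which recovers the conjugacy statement of [20, Theorem 3(1)].

*Proof.* The set of $(x^n,\pi)$ for which all the limits exist is Borel. On this set the limits form a projective family of measures, by continuity of the maps $g_{JI}$. Define $T_D^{(n)}$ as their projective limit there, and as $\pi$ elsewhere. This map is Borel, since its values on cylinder sets are.

The measure $\pi^{(n)}_{I,j}$ is a conditional law of $\Theta_I$ given $X^n_{J_j}$. The $\sigma$-algebras $\sigma(X^n_{J_j})$ increase and generate $\sigma(X_D^n)$. For bounded continuous $\phi$, martingale convergence therefore gives
$$\pi^{(n)}_{I,j}(\phi)\longrightarrow\mathbb E[\phi(\Theta_I)\mid X_D^n]\quad\text{a.s.}$$
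Apply this to a countable convergence-determining class of functions for each $I$. Almost surely, all the limits exist and are the marginals of the posterior. ∎

To use closures as prior families, we must be able to update the priors that were added. Call a kernel $P$ *continuous* if $\theta\mapsto P(\theta)$ is continuous in total variation. By Scheffé's lemma, this holds whenever $P$ has densities continuous in $\theta$.

**Lemma 1 (Closure preserves conjugacy).** *If $(P,\mathcal F)$ is conjugate and $P$ is continuous, then $(P,\overline{\mathcal F})$ is conjugate.*

*Proof.* Fix $n$ and a dense sequence $(\theta_i)$. By continuity, $Q=\sum_i2^{-i}P(\theta_i)^{\otimes n}$ dominates every $P(\theta)^{\otimes n}$. Choose a jointly measurable density $p(x\mid\theta)$, and put
$$m_\pi(\phi,x):=\int\phi(\theta)\,p(x\mid\theta)\,\pi(d\theta).$$
Define $T^{(n)}(x,\pi)(\phi)=m_\pi(\phi,x)/m_\pi(1,x)$ where the denominator is positive and finite, and $T^{(n)}(x,\pi)=\pi$ elsewhere. By Bayes' theorem, this is a posterior index on all of $M(\mathcal T)$.

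Let $\pi_l\in\mathcal F$ converge to $\pi$. For bounded continuous $\phi$, the map $\theta\mapsto\phi(\theta)p(\cdot\mid\theta)$ into $L^1(Q)$ is bounded and continuous. Skorokhod's representation and dominated convergence give $m_{\pi_l}(\phi,\cdot)\to m_\pi(\phi,\cdot)$ in $L^1(Q)$. Along a diagonal subsequence, convergence holds $Q$-a.e. for all $\phi$ in a countable convergence-determining class containing $1$.

For $Q$-almost every $x$ with $m_\pi(1,x)>0$, it follows that $T^{(n)}(x,\pi_l)\to T^{(n)}(x,\pi)$ along this subsequence. By conjugacy, $T^{(n)}(x,\pi_l)\in\mathcal F$ for $Q$-almost every $x$. Hence the posterior under $\pi$ lies in $\overline{\mathcal F}$ almost surely. ∎

## 4. Closures of Exponential Families

We now bound the size of the closure.

**Definition 3 (Analytic exponential family).** Let $\mathcal T\subset\mathbb R^m$ be a connected embedded real-analytic submanifold of dimension $k\ge1$, with $k$-dimensional volume $\operatorname{vol}$. Let $b$ be a positive $C^\infty$ function on $\mathcal T$. Let $u:\mathcal T\to\mathbb R^d$, $d\ge 1$, be real-analytic, with $1,u_1,\dots,u_d$ linearly independent. Put
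$$Z(\eta):=\int e^{\langle\eta,u\rangle}b\,d\operatorname{vol},\qquad H:=\{\eta:Z(\eta)<\infty\}.$$
The measures
$$\pi_\eta:=Z(\eta)^{-1}e^{\langle\eta,u\rangle}\,b\,\operatorname{vol},\qquad\eta\in H,$$
form an *analytic exponential family* $\mathcal E$ of order $d$.

No condition is placed on $u$ or $b$ near the boundary of $\mathcal T$ or at infinity.

**Example 2 (Limits that are not exponential).** Take $\mathcal T=(-1,1)^2$, $b=1$ and $u=(\theta_2^2,\theta_1^2\theta_2^2)$. For $a\ge0$ and $\eta=-t(1,a)$ with $t\to\infty$, the measures $\pi_\eta$ converge to a measure on the line $\theta_2=0$, with density proportional to $(1+a\theta_1^2)^{-1/2}$. The statistic $u$ vanishes under all these limits, so its mean does not distinguish them. Their log-densities span an infinite-dimensional space, so no exponential family of finite order contains them.

**Theorem 1 (Dimension of the closure).** *Let $\mathcal E$ be an analytic exponential family of order $d$.*

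1. *For every $r$ and every $\Phi\in C_c^\infty(\mathcal T)^r$, we have $\dim_H\Phi[\overline{\mathcal E}]\le d$.*
2. *$\dim\overline{\mathcal E}\le d$.*
3. *For all $\Phi$ in a dense $G_\delta$ subset of $C_0(\mathcal T)^{2d+1}$, the map $\pi\mapsto\pi(\Phi)$ is a homeomorphism of $\overline{\mathcal E}$ onto its image.*

Equality holds in (2) if $H$ has nonempty interior, since $\mathcal E$ then contains a $d$-cube. The difficulty lies in the limits with $|\eta|\to\infty$, which the next result controls.

**Proposition 2 (Limits at infinity).** *Let $K\subset\mathcal T$ be a nonempty finite union of images of closed $k$-cubes under analytic local parametrizations defined near those cubes. Let $\nu^K_\eta$ be the probability measure on $K$ proportional to $e^{\langle\eta,u\rangle}\operatorname{vol}$. For every $\Psi\in C_c^\infty(\mathbb R^m)^r$, the set of limit points of $\nu^K_\eta(\Psi)$ as $|\eta|\to\infty$ is $(d-1)$-small.*

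(Proof: App. B.)

*Proof of Theorem 1.* Let $\mathcal K$ be the vague closure of $\mathcal E$ among the subprobability measures on $\mathcal T$. It is compact and metrizable. The vague and weak topologies agree on probability measures, so $\overline{\mathcal E}$ is a subspace of $\mathcal K$. We prove all three statements for $\mathcal K$.

(1) We show that $\Phi[\mathcal K]$ is a countable union of $d$-small sets. The map
$$L(\eta):=\int\Phi\,e^{\langle\eta,u\rangle}b\,d\operatorname{vol}$$
is smooth on $\mathbb R^d$. Let $\pi_{\eta_j}\to\nu$ vaguely. After passing to a subsequence, one of three cases occurs.

*(a) $\eta_j\to\eta\in\operatorname{int}H$.* Then $\nu(\Phi)=L(\eta)/Z(\eta)$. These values form a smooth image of an open subset of $\mathbb R^d$.

*(b) $\eta_j\to\eta\in\partial H$.* The numbers $1/Z(\eta_j)$ are bounded, as one sees by restricting the integral to a compact set. Hence $\nu(\Phi)=cL(\eta)$ for some $c\ge0$. Since $H$ is convex, bounded parts of $\partial H$ are $(d-1)$-small. These values therefore lie in a countable union of $d$-small sets.

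*(c) $|\eta_j|\to\infty$.* Fix $K$ as in Proposition 2 containing the support of $\Phi$, and extend $b\Phi$ to some $\Psi\in C_c^\infty(\mathbb R^m)^r$. Then
$$\pi_\eta(\Phi)=c(\eta)\,\nu^K_\eta(\Psi),\qquad c(\eta)=\frac{\int_Ke^{\langle\eta,u\rangle}d\operatorname{vol}}{Z(\eta)}\le\frac1{\min_Kb}.$$
So $\nu(\Phi)$ is the product of a bounded scalar and a point of a fixed $(d-1)$-small set. These values form a $d$-small set.

(2) Choose $\phi_1,\phi_2,\ldots\in C_c^\infty(\mathcal T)$ dense in $C_0(\mathcal T)$. By compactness, $\mathcal K$ is homeomorphic to the inverse limit of the sets $(\phi_1,\dots,\phi_r)[\mathcal K]$. Part (1) and Fact 5 of App. A give $\dim\mathcal K\le d$.

(3) Put $r=2d+1$ and fix a metric on $\mathcal K$. Let $\Delta_j$ be the compact set of pairs at distance at least $1/j$. Let $O_j$ be the set of $\Phi\in C_0(\mathcal T)^r$ such that $\nu(\Phi)\ne\nu'(\Phi)$ for all $(\nu,\nu')\in\Delta_j$. By compactness, $O_j$ is open.

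To see that it is dense, take $\Phi_0\in C_c^\infty(\mathcal T)^r$. Compactness provides $q$ and $\Phi_1\in C_c^\infty(\mathcal T)^q$ separating all pairs in $\Delta_j$. By the proof of (1), the compact set
$$S:=\bigl\{\bigl((\nu-\nu')(\Phi_0),(\nu-\nu')(\Phi_1)\bigr):(\nu,\nu')\in\Delta_j\bigr\}\subset\mathbb R^r\times(\mathbb R^q\setminus\{0\})$$
is a countable union of $2d$-small sets.

For an $r\times q$ matrix $A$, the function $\Phi_0+A\Phi_1$ lies outside $O_j$ only if $y+Az=0$ for some $(y,z)\in S$. Let $B_i$ be the $\sigma$-compact set of matrices for which this happens with $z_i\ne0$. If all columns except the $i$th are fixed, membership in $B_i$ forces
$$A_i=-z_i^{-1}\Bigl(y+\sum_{l\ne i}z_lA_l\Bigr).$$
This is a locally Lipschitz function of $(y,z)$, so $A_i$ lies in a set of Hausdorff dimension at most $2d<r$. By Fubini's theorem, each $B_i$ is null. Hence $\Phi_0+A\Phi_1\in O_j$ for arbitrarily small $A$.

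By Baire's theorem, $\bigcap_jO_j$ is a dense $G_\delta$. Each of its elements defines a continuous injection of the compact space $\mathcal K$, and hence an embedding. ∎

We also need to know when a limit remains in the family. The next lemma is the dichotomy of [6, Theorem 1], proved here for measures on $\mathcal T$ rather than for their images under $u$.

**Lemma 2 (Dichotomy).** *If $\pi_{\eta_j}\to\nu$ in $M(\mathcal T)$, exactly one of the following holds.*

1. *$\eta_j\to\eta\in H$ and $\nu=\pi_\eta$, with convergence in total variation.*
2. *$|\eta_j|\to\infty$ and $\nu$ is singular with respect to $\operatorname{vol}$. For every limit point $\omega$ of $\eta_j/|\eta_j|$, the measure $\nu$ is concentrated on the maximizers of $\langle\omega,u\rangle$ in $\mathcal T$.*

*Proof.* Suppose $\eta_j\to\eta$ along a subsequence. Testing against a nonnegative $\phi\in C_c(\mathcal T)$ with $\nu(\phi)>0$ shows that $Z(\eta_j)$ converges to some $z\in(0,\infty)$. Testing against all of $C_c(\mathcal T)$ then gives $\nu=z^{-1}e^{\langle\eta,u\rangle}b\operatorname{vol}$. Thus $z=Z(\eta)$ and $\nu=\pi_\eta$, and Scheffé's lemma gives convergence in total variation.

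Suppose instead that $|\eta_j|\to\infty$ and $\eta_j/|\eta_j|\to\omega$ along a subsequence. If $\langle\omega,u(\theta)\rangle<\langle\omega,u(\theta')\rangle$, then small neighborhoods $U$ of $\theta$ and $U'$ of $\theta'$ satisfy $\pi_{\eta_j}(U)/\pi_{\eta_j}(U')\to0$. Hence $\nu(U)=0$, and $\nu$ is concentrated on the maximizers. These lie in a level set of a nonconstant analytic function on a connected manifold, which is a null set.

The two conclusions are incompatible, so only one kind of subsequence occurs. In the first case $\nu$ determines $\eta$, so the whole sequence converges. ∎

## 5. Conjugacy

Combining the two preceding sections gives the main result.

**Theorem 2 (Conjugacy without projective updates).** *Let $(P_I,\mathcal F_I)_{I\in D}$ be a projective family of conjugate models. Suppose each $P_I$ is continuous, and each $\mathcal F_I$ is contained in an analytic exponential family $\mathcal E_I$ of order $d_I$.*

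1. *The models $(P_I,\overline{\mathcal F_I})$ form a projective family of conjugate models. Their limit contains all priors in $\mathcal F_D$ and is conjugate, with posterior index (3.2).*
2. *There are $\Phi_I\in C_0(\mathcal T_I)^{2d_I+1}$ such that $\pi\mapsto\pi(\Phi_I)$ maps $\overline{\mathcal F_I}$ homeomorphically onto a Polish space $\mathcal Y_I\subset\mathbb R^{2d_I+1}$ with*
$$\dim\mathcal Y_I\le d_I.$$
*In these hyperparameters, the projections $\mathcal Y_J\to\mathcal Y_I$ are continuous, and (3.2) is the limit of a bounded martingale in $\mathbb R^{2d_I+1}$. Moreover, $\dim_H\Phi[\overline{\mathcal F_I}]\le d_I$ for every finite vector $\Phi$ of functions in $C_c^\infty(\mathcal T_I)$.*
3. *Suppose each $\mathcal F_I$ is relatively closed in $\mathcal E_I$, for example $\mathcal F_I=\mathcal E_I$. For $\pi\in\mathcal F_D$, let $\eta^{(n)}_{I,j}$ be the natural parameter of $\pi^{(n)}_{I,j}$. Almost surely, either $\eta^{(n)}_{I,j}$ converges and the posterior of $\Theta_I$ lies in $\mathcal F_I$, or $|\eta^{(n)}_{I,j}|\to\infty$ and that posterior is singular. The model $(P_D,\mathcal F_D)$ is conjugate if and only if*
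$$\bigl(\eta^{(1)}_{I,j}\bigr)_j\ \text{ is bounded in probability, for all }I\in D\text{ and }\pi\in\mathcal F_D.\tag{5.1}$$
*For given $I$ and $\pi$, this boundedness holds whenever the mutual information between $\Theta_I$ and a single observation $X_J$ is bounded in $J$.*

*Proof.* (1) Continuity gives $g_{JI}\overline{\mathcal F_J}\subset\overline{\mathcal F_I}$. Each completed model is conjugate by Lemma 1. Now apply Proposition 1 to the completed family.

(2) Apply Theorem 1 to $\mathcal E_I$ and restrict to $\overline{\mathcal F_I}$. This set is closed in $M(\mathcal T_I)$, hence Polish. The projections are continuous because $\pi\mapsto g_{JI}\pi$ is. The hyperparameter of $\pi^{(n)}_{I,j}$ is $\mathbb E[\Phi_I(\Theta_I)\mid X^n_{J_j}]$, which is a bounded martingale in $j$.

(3) The alternative follows from Proposition 1, Lemma 2 and relative closedness. It shows that boundedness in probability is equivalent to the posterior of $\Theta_I$ lying in $\mathcal F_I$ almost surely. Thus (5.1) is necessary for conjugacy.

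Conversely, (5.1) gives a version of $T_D^{(1)}$ with values in $\mathcal F_D$. Given $X_D^n$, the parameter and the next observation follow the same sampling model, with the current posterior as prior. Hence the recursion
$$T_D^{(n+1)}(x^{n+1},\pi):=T_D^{(1)}\bigl(x^{(n+1)},T_D^{(n)}(x^n,\pi)\bigr),$$
where $x^{(n+1)}$ is the last observation, defines a posterior index with values in $\mathcal F_D$.

Finally, the mutual information between $\Theta_I$ and $X_{J_j}$ equals $\mathbb E\,\mathrm{KL}(\pi^{(1)}_{I,j}\,\|\,g_I\pi)$. Suppose it is bounded. Relative entropy is weakly lower semicontinuous, so by Fatou's lemma the limit posterior has finite relative entropy with respect to $g_I\pi$, almost surely. This excludes the singular alternative. ∎

For canonical priors, the singular case can be described exactly. Let $P_I$ be a minimal exponential family in its natural parametrization, with cumulant function $A_I$. Let $\mathcal T_I$ be an open convex set of natural parameters. The canonical family $\mathcal F_I$ consists of all proper priors with Lebesgue density proportional to
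$$\exp\bigl(\langle\gamma,\theta\rangle-\lambda A_I(\theta)\bigr),\tag{5.2}$$
where the concentration $\lambda$ is positive.

**Corollary 1 (Canonical priors).** *Suppose these models form a projective family, and let $\lambda_j$ be the concentration of $\pi^{(n)}_{I,j}$. Almost surely, the posterior of $\Theta_I$ is a point mass if $\lambda_j\to\infty$, and otherwise has the form (5.2) with $\lambda=\lim_j\lambda_j\ge0$. If the projections preserve concentration, then $(P_D,\mathcal F_D)$ is conjugate.*

Thus the conjugacy statement of [20, Corollary 2] holds without assuming that the sufficient statistics are projective.

*Proof.* The function $A_I$ is analytic and strictly convex, so Lemma 2 applies with $u=(\theta,-A_I)$. In its second alternative, let $\omega=(\gamma^*,\lambda^*)$ be any limiting direction. Then $\lambda^*\ge0$. A nonzero linear function has no maximizer on an open set, so in fact $\lambda^*>0$. The maximizer is then unique by strict convexity, and the limit is a point mass. Since $\lambda^*>0$ for every limiting direction, $\lambda_j\to\infty$. In the first alternative the parameters converge.

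If the projections preserve concentration, then $\lambda_j=\lambda+n$ for all $j$, where $\lambda$ is the prior concentration. The posterior marginals therefore lie in the families $\mathcal F_I$. ∎

## 6. Examples

The first example shows both alternatives of Theorem 2(3) in a familiar model. The second shows that the dimension bound depends on analyticity.

### 6.1. Gaussian Regression

Let $D$ consist of the nonempty finite subsets of $\mathbb N$, and observe $X_I\sim\mathcal N(\mu_I,\tau^{-1}\mathbb I)$.

First let $\tau=1$, and let $\mathcal F_I$ be the nondegenerate Gaussian priors on $\mu_I$. Condition (2.1) fails by Example 1, but Theorem 2 applies. Suppose the covariance matrices of a given prior satisfy $\Sigma_J\le c\,\mathbb I$ for all $J$. The posterior covariance after one observation satisfies
$$\Sigma_J(\Sigma_J+\mathbb I)^{-1}\ge\frac{\Sigma_J}{1+c}.$$
The mutual information between $\mu_I$ and $X_J$ is therefore at most $\tfrac12|I|\log(1+c)$, and the posterior marginals stay in $\mathcal F_I$.

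Now let $\tau$ be unknown, with a gamma prior of shape $\alpha$. Given $\tau$, let $\mu_I$ be Gaussian with covariance $\Sigma_I/\tau$. These priors form an analytic exponential family with statistics $\log\tau$, $\tau$, $\tau\mu_i$ and $\tau\mu_i\mu_{i'}$ for $i\le i'$. Updating at index $J$ changes the shape to $\alpha+n|J|/2$, and projecting to $I$ preserves the shape. So (5.1) fails: every marginal model is conjugate, but their limit is not. By Theorem 2, the completed limit is conjugate, with no increase in marginal dimension.

### 6.2. Nonlinear Observations

Let $\mathcal T\subset\mathbb R^k$ be bounded, open and connected, and let $\psi:\mathcal T\to\mathbb R^q$ be bounded and continuous. Take $D=\mathbb N$ and $\mathcal T_j=\mathcal T$ for all $j$. An observation at index $j$ consists of
$$X_i=\psi(\Theta)+\xi_i,\qquad i\le j,\tag{6.1}$$
with independent standard Gaussian noise. The priors with densities proportional to $\exp(\langle\gamma,\psi\rangle-\lambda|\psi|^2)$ define a projective family of continuous conjugate models.

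By the law of large numbers, one observation $X_D$ determines $\psi(\Theta)$. It is also conditionally independent of $\Theta$ given $\psi(\Theta)$. The posterior is therefore the conditional law of $\Theta$ given $\psi(\Theta)$.

If $\psi$ is the identity, the order is $d=k+1$, and the limits at infinity include a $k$-dimensional set of point masses. The exponent $d-1$ in Proposition 2 is thus attained. For every nonconstant analytic $\psi$, Theorem 2 places the posteriors in a closed conjugate family of dimension at most $q+1$. For smooth $\psi$, no such bound exists, even when $q=1$ and the prior family has order two.

**Theorem 3 (Smooth statistics).** *There is a $C^\infty$ function $\psi:\mathbb R\to\mathbb R$ with the following property. Consider (6.1) on $\mathcal T=(-1,3)$ under the uniform prior. Let $\mathcal G\subset M(\mathcal T)$ be any set that almost surely contains the posterior given one observation $X_D$. Then:*

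1. *$\dim_H\Phi[\mathcal G]$ is unbounded as $\Phi$ ranges over finite vectors of functions in $C_c^\infty(\mathcal T)$.*
2. *$\dim\overline{\mathcal G}=\infty$, and $\overline{\mathcal G}$ admits no continuous injection into a Euclidean space.*

*Proof.* We arrange that, with positive probability, the posterior is itself a draw from a Dirichlet process.

*The conditional laws.* Let $\mathbb B=\{0,1\}^{\mathbb N}$ with fair-coin measure $\beta$, and write $[w]$ for the cylinder of a finite word $w$. Let $\mathrm{DP}$ be the law of the Dirichlet process with base measure $\beta$ [11]. Under $\mathrm{DP}$, the masses of the cylinders of length $l$ have a positive density on the open simplex of dimension $2^l-1$. In particular, $\mathrm{DP}$ has full support in $M(\mathbb B)$.

Choose disjoint closed nowhere dense sets $E_w\subset[w]$ of positive measure, one for each word. This can be done inductively, since finitely many such sets miss some subcylinder of $[w]$. Each $\beta(\cdot\mid E_w)$ is nonatomic. Hence there is a Borel map $G:\mathbb B\to M(\mathbb B)$ which sends every $\beta(\cdot\mid E_w)$ to $\mathrm{DP}$. Define a nonatomic probability measure on $\mathbb B^2$ by
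$$\sigma(ds,dz):=\beta(ds)\,G(s)(dz).$$

*Transfer to the line.* Identify $\mathbb B^2$ homeomorphically with the ternary Cantor set. The map $\iota(t)=t+\sigma([0,t])$ is a homeomorphism $[0,1]\to[0,2]$. It sends the sum of Lebesgue measure and $\sigma$ to Lebesgue measure. Put $C=\iota(\mathbb B^2)$, and use $(s,z)$ as coordinates on $C$. Since the ternary Cantor set is null, Lebesgue measure on $C$ equals $\sigma$ in these coordinates.

*The function.* Each digit $s_i$ is locally constant on $C$, so it extends to a function $\psi_i\in C_c^\infty(\mathbb R)$. Choose $\varepsilon_i>0$ with $\varepsilon_{i+1}\le\varepsilon_i/3$ and $\varepsilon_i\|\psi_i\|_{C^i}\le2^{-i}$. Then $\psi_*=\sum_i\varepsilon_i\psi_i$ is smooth. On $C$ it is an injective function of $s$, and $\psi_*(C)$ is a compact null set.

Let $\chi$ be a smooth function with zero set exactly $C$. For each $\theta\notin C$, the set of $t$ with $\psi_*(\theta)+t\chi(\theta)\in\psi_*(C)$ is null. By Fubini's theorem, we can fix $t$ so that $\psi:=\psi_*+t\chi$ maps almost no point outside $C$ into $\psi(C)$.

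*The posterior.* The events $\{\Theta\in C\}$ and $\{\psi(\Theta)\in\psi(C)\}$ agree almost surely and have probability $1/4$. On them, $\psi(\Theta)$ and $s(\Theta)$ determine each other, so the posterior is $\delta_s\otimes G(s)$. Thus $\mathcal G$ contains this measure for $\beta$-almost every $s$.

For (1), let $\Phi$ consist of smooth extensions of the functions $\mathbf 1\{z\in[w]\}$ on $C$, for the words $w$ of length $l$. Then $\Phi[\mathcal G]$ contains almost every point of a simplex of dimension $2^l-1$.

For (2), fix $s\in\mathbb B$ and $\nu\in M(\mathbb B)$, and let $w$ be any initial segment of $s$. The points $s'\in E_w$ with $G(s')$ in a given neighborhood of $\nu$ have positive measure. Hence $\delta_s\otimes\nu\in\overline{\mathcal G}$. So $\overline{\mathcal G}$ contains a copy of $M(\mathbb B)$, and with it compact simplices of every dimension. Both assertions follow. ∎

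## 7. Discussion

Commuting updates make it possible to compute each posterior marginal at its own index. Theorem 2 shows that they are not needed for those marginals to lie in finite-dimensional conjugate families. Analyticity of the prior statistics suffices, and by Theorem 3 smoothness does not.

The theorem bounds the size of the completion, but gives no formula for its singular members. Corollary 1 supplies one for canonical priors, and Example 2 shows that the general case is more complicated. We have not addressed the converse direction, part (2) of [20, Theorem 3], or the optimality of the number $2d+1$.

## Appendix A. Definability, Packing and Dimension

A set or function is *subanalytic* if it is definable in $\mathbb R_{\rm an}$, the real field with restricted analytic functions. This is often called globally subanalytic. It is *definable* if it is definable in the expansion $\mathbb R_{\rm an,exp}$ by the exponential function. Both classes are closed under first-order definitions with real parameters.

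A function is *constructible* if it has the form
$$\mathsf p(a_1,\dots,a_l,\log a_1,\dots,\log a_l),\tag{A.1}$$
where $\mathsf p$ is a polynomial and the $a_i$ are positive and subanalytic. Constructible functions are definable.

**Fact 1** ([8, 9]). Both structures are o-minimal. The following hold in each of them:

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable function on $\mathbb R$ is $C^1$ off a finite set.
- The cardinalities in a definable family of finite sets are bounded.
- A definable family of nonempty sets has a definable choice function.

Moreover, a subanalytic function on a half-line grows at most polynomially at infinity.

**Fact 2** ([5]). If the fibers of a subanalytic family have dimension at most $k$ and finite $k$-dimensional volume, then this volume is a constructible function of the parameters.

**Fact 3** ([15]; [1, Theorem 1.1]). For a definable family of sets $(S_y)_{y\in\mathbb R^q}$, there is a constant $C$ such that the family has at most $Cn^q$ distinct traces on any set of $n\ge1$ points.

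**Fact 4** (Haussler's packing lemma [12], in its form for shatter functions). Let $q\ge1$. Suppose a family of subsets of a finite set $W$ has at most $Cn^q$ traces on every $n$-point subset, for all $n\ge1$. Then, for $0<\varepsilon\le1$, a subfamily whose members differ pairwise in at least $\varepsilon|W|$ points has at most $C'\varepsilon^{-q}$ members. The constant $C'$ depends only on $C$ and $q$.

**Fact 5** ([10, 13]). For separable metric spaces, $\dim\le\dim_H$, and $\dim$ is monotone under inclusion. An inverse limit of a sequence of compact metric spaces of dimension at most $d$ has dimension at most $d$.

## Appendix B. Proof of Proposition 2

We decompose $\nu^K_\eta$ according to the level of $\langle\eta,u\rangle$. Up to exponential tails, only boundedly many ranges of levels contribute, uniformly in $\eta$. This allows us to encode $\nu^K_\eta$ by a definable subset of a fixed probability space, where Facts 3 and 4 apply.

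Call a function $a$ *$\kappa$-steep* on an open interval if it is positive and $C^1$ there, with $|a'|\ge\kappa a$.

**Lemma 3.** *Let $v:\mathbb R^q\times\mathbb R\to\mathbb R$ be constructible, and let $\kappa>0$. There is $L$ such that no function $v(y,\cdot)$ is $\kappa$-steep on an interval of length $L$.*

*Proof.* First let $v$ be subanalytic, and suppose the claim fails. Definable choice gives subanalytic functions $y(L)$ and $s(L)$ such that $v(y(L),\cdot)$ is $\kappa$-steep on $(s(L)-1,s(L)+L+1)$, for every $L>0$. The derivative has constant sign on this interval. Hence the subanalytic function
$$r(L):=\frac{v(y(L),s(L)+L)}{v(y(L),s(L))}$$
satisfies $\max(r,1/r)\ge e^{\kappa L}$. This contradicts polynomial growth.

Now let $v$ have the form (A.1). Introduce parameters $s_0\in\mathbb R$ and $z\in\mathbb R^l$. Define $\tilde v(y,s_0,z,s)$ by replacing each $\log a_i(y,s)$ in (A.1) with
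$$z_i+\log\frac{a_i(y,s)}{a_i(y,s_0)}$$
if all these ratios lie in $[1/2,2]$, and put $\tilde v=0$ otherwise. Only a restricted logarithm occurs, so $\tilde v$ is subanalytic.

Let $L_0$ be the length given by the first case for $\tilde v$ and $\kappa$. Put $\kappa'=(\log2)/L_0$. Let $L_1\ge L_0$ be a length given by the first case for all the $a_i$ and $\kappa'$.

By Fact 1, there is $N$ such that, for each $y$, at most $N$ points divide $\mathbb R$ into open intervals with the following property. On each interval, every $a_i(y,\cdot)$ is $C^1$, and is either $\kappa'$-steep or satisfies $|\partial_s\log a_i|<\kappa'$ throughout.

Any interval of length $(N+1)L_1$ contains an open interval of length $L_1$ avoiding these points. There, the second possibility must hold for every $i$. Choose a subinterval $U$ of length $L_0$ and a point $s_0\in U$. All the ratios lie in $[1/2,2]$ on $U$. So $v(y,\cdot)=\tilde v(y,s_0,z,\cdot)$ on $U$, with $z_i=\log a_i(y,s_0)$. This function is not $\kappa$-steep on $U$, and $L=(N+1)L_1$ has the required property. ∎

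*Proof of Proposition 2.*

**Step 1: Levels.** The set $K$ and the restriction $u|_K$ are subanalytic. Choose a closed cube $B\subset\mathbb R^m$ containing $K$ and the support of $\Psi$, and let $x^*$ be its largest corner in the coordinatewise order. Put
$$v(\eta,s,x):=\operatorname{vol}\{\theta\in K:\langle\eta,u(\theta)\rangle>s,\ \theta\le x\},\qquad v_\eta(s):=v(\eta,s,x^*).$$
These functions are constructible by Fact 2.

Let $F_\eta$ be the distribution function of $\nu_\eta^K$, and let $Z_K(\eta)=\int_Ke^{\langle\eta,u\rangle}d\operatorname{vol}$. Fubini's theorem gives
$$Z_K(\eta)F_\eta(x)=\int_{\mathbb R}e^sv(\eta,s,x)\,ds.\tag{B.1}$$
Define $\Gamma_\eta(s)=e^sv_\eta(s)$ and $\Gamma^*_\eta=\sup_s\Gamma_\eta(s)$. Both are definable. Since $v_\eta$ is nonincreasing, $Z_K(\eta)\ge\int_{-\infty}^se^tv_\eta(s)\,dt=\Gamma_\eta(s)$. Therefore
$$0<\Gamma^*_\eta\le Z_K(\eta).\tag{B.2}$$

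**Step 2: Boundedly many ranges of levels.** We claim that there are constants $N$ and $C_0$, and definable functions $c_1(\eta),\dots,c_N(\eta)$, such that
$$\Gamma_\eta(s)\le C_0\,\Gamma^*_\eta\exp\Bigl(-\tfrac12\min_i|s-c_i(\eta)|\Bigr)\qquad\text{for all }\eta,s.\tag{B.3}$$
Consider the three conditions
$$\text{(a) } v_\eta=0;\qquad\text{(b) } v_\eta>0,\ v_\eta'\le-\tfrac12v_\eta;\qquad\text{(c) } v_\eta>0,\ v_\eta'>-\tfrac12v_\eta.$$
Call $s$ exceptional if it has no neighborhood on which $v_\eta$ is $C^1$ and one of these conditions holds throughout. By Fact 1, the exceptional points form a definable family of finite sets of bounded size. Add the point $0$, and list the points in increasing order as $c_1(\eta),\dots,c_N(\eta)$, repeating the last if necessary.

On each complementary interval, one condition holds throughout.

- In case (a), the bound (B.3) is trivial.
- In case (b), the interval is shorter than the constant $L$ of Lemma 3 for $\kappa=1/2$. So (B.3) holds with $C_0=e^{L/2}$.
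- In case (c), $(\log\Gamma_\eta)'>1/2$. Since $\Gamma_\eta$ is bounded, the interval has a finite right endpoint $c_i$, and $\Gamma_\eta(s)\le\Gamma^*_\eta e^{-(c_i-s)/2}$.

At the points $c_i$ themselves, the bound is immediate.

**Step 3: Encoding by sets.** For $i\le N$, $t\in\mathbb R$ and $x\in B$, put $s=c_i(\eta)+t$. If $i$ is the least index $l$ minimizing $|s-c_l(\eta)|$, define
$$w_\eta(i,t,x):=\frac{e^{|t|/2}\,e^s\,v(\eta,s,x)}{C_0\Gamma^*_\eta}.$$
Otherwise put $w_\eta(i,t,x)=0$. This function is definable, and takes values in $[0,1]$ by (B.3). By (B.1),
$$V_\eta(x):=\sum_i\int w_\eta(i,t,x)e^{-|t|/2}dt=\frac{Z_K(\eta)}{C_0\Gamma^*_\eta}F_\eta(x).$$
Thus $F_\eta=V_\eta/V_\eta(x^*)$, and $V_\eta(x^*)\ge1/C_0$ by (B.2). Since $F_{\eta'}\le1$, it follows that
$$|F_\eta(x)-F_{\eta'}(x)|\le C_0\bigl(|V_\eta(x)-V_{\eta'}(x)|+|V_\eta(x^*)-V_{\eta'}(x^*)|\bigr).\tag{B.4}$$

Let $\rho$ be the law of $(i,t,x,h)$, whose components are independent and distributed as follows:

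- $i$ is uniform on $\{1,\dots,N\}$;
- $t$ has density $\frac14e^{-|t|/2}$;
- $x$ is an equal mixture of $\delta_{x^*}$ and the uniform law on $B$;
- $h$ is uniform on $[0,1]$.

The sets
$$S_\eta:=\{(i,t,x,h):0\le h<w_\eta(i,t,x)\}$$
form a definable family, and $\rho(S_\eta\triangle S_{\eta'})=\int|w_\eta-w_{\eta'}|\,d\rho$. Integration by parts gives
$$\nu_\eta^K(\Psi)=(-1)^m\int_BF_\eta\,\partial_1\cdots\partial_m\Psi\,dx.$$
Together with (B.4), this yields a constant $C_1\ge1$ such that
$$|\nu^K_\eta(\Psi)-\nu^K_{\eta'}(\Psi)|\le C_1\,\rho(S_\eta\triangle S_{\eta'})\qquad\text{for all }\eta,\eta'.\tag{B.5}$$

**Step 4: Counting limit points.** We use the following consequence of the law of large numbers. Suppose finitely many sets have pairwise $\rho$-distance at least $\delta$. Then there is a finite set $W$, avoiding any prescribed null set, on which their traces differ pairwise in at least $\delta|W|/2$ points. Indeed, a large sample from $\rho$ will do, and its points are distinct because $\rho$ is nonatomic.

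With Facts 3 and 4, this bounds the size of every $\delta$-separated subfamily of $(S_\eta)$. The indicators of the sets $S_\eta$ are therefore totally bounded in $L^1(\rho)$.

Let $z_1,\dots,z_\ell$ be limit points of $\nu^K_\eta(\Psi)$ as $|\eta|\to\infty$, at pairwise distance at least $\varepsilon\in(0,1]$. For each $p\le\ell$, choose a sequence of parameters tending to infinity and realizing $z_p$. By total boundedness, along a subsequence the indicators of $S_\eta$ converge in $L^1(\rho)$ and almost everywhere to the indicator of some set $S^p$. By (B.5), the sets $S^p$ have pairwise distance at least $\varepsilon/C_1$.

Choose a finite set $W$ on which all these sequences converge pointwise, and on which the traces of the $S^p$ differ pairwise in at least $\varepsilon|W|/(2C_1)$ points. For each $p$, consider
$$\{R>0:\ S_\eta\cap W=S^p\cap W\text{ for some }\eta\text{ with }\|\eta\|_\infty=R\}.$$
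This set is unbounded. It is also definable, because $W$ is finite. By Fact 1, it contains a half-line. Hence all $\ell$ traces are realized by parameters on a single sphere $\|\eta\|_\infty=R$.

The unit sphere of the maximum norm consists of $2d$ facets, each parametrized by $[-1,1]^{d-1}$. For $\omega$ ranging over one facet, the sets
$$\{(R',a):R'>0,\ a\in S_{R'\omega}\}$$
form a definable family with $d-1$ parameters. Apply Fact 3 to this family, at points whose first coordinate is $R$. It follows that $\{S_\eta:\|\eta\|_\infty=R\}$ has at most $C_2n^{d-1}$ traces on any $n$ points, with $C_2$ independent of $R$.

If $d\ge2$, Fact 4 gives $\ell\le C_3\varepsilon^{-(d-1)}$, with $C_3$ independent of $R$, $W$ and $\varepsilon$. If $d=1$, the sphere has two points, so $\ell\le2$. A maximal $\varepsilon$-separated set of limit points now provides the required covering. ∎

## References

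1. M. Aschenbrenner, A. Dolich, D. Haskell, D. Macpherson and S. Starchenko. Vapnik–Chervonenkis density in some theories without the independence property, I. *Trans. Amer. Math. Soc.* 368, 2016.
2. O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory.* Wiley, 1978.
3. T. Broderick, A. C. Wilson and M. I. Jordan. Posteriors, conjugacy, and exponential families for completely random measures. *Bernoulli* 24, 2018.
4. L. D. Brown. *Fundamentals of Statistical Exponential Families.* IMS, 1986.
5. G. Comte, J.-M. Lion and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* 44, 2000.
6. I. Csiszár and F. Matúš. Closures of exponential families. *Ann. Probab.* 33, 582–600, 2005.
7. P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. *Ann. Statist.* 7, 1979.
8. L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.
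9. L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.
10. R. Engelking. *Dimension Theory.* North-Holland, 1978.
11. T. S. Ferguson. A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1, 1973.
12. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995. See also J. Matoušek, *Geometric Discrepancy*, Springer, 1999, Sec. 5.3.
13. W. Hurewicz and H. Wallman. *Dimension Theory.* Princeton University Press, 1941.
14. C.-R. Hwang. Laplace's method revisited: weak convergence of probability measures. *Ann. Probab.* 8, 1980.
15. H. R. Johnson and M. C. Laskowski. Compression schemes, stable definable families, and o-minimal structures. *Discrete Comput. Geom.* 43, 2010.
16. H. V. Lê. Batch learning equals online learning in Bayesian supervised learning. arXiv:2510.16892.
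17. A. Mandelbaum. Linear estimators and measurable linear transformations on a Hilbert space. *Z. Wahrsch. Verw. Gebiete* 65, 1984.
18. R. Mañé. On the dimension of the compact invariant sets of certain non-linear maps. *Lecture Notes in Math.* 898, Springer, 1981.
19. P. Orbanz. Construction of nonparametric Bayesian models from parametric Bayes equations. *Advances in Neural Information Processing Systems* 22, 2009.
20. P. Orbanz. Conjugate projective limits. arXiv:1012.0363, 2010.
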